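# Self-Healing Differential Coding for Model Broadcast: The Exact Recovery Exponent of Finite-Alphabet Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential coding lets a server broadcast a slowly changing model at a low rate, but a device that misses one update cannot use the later ones. We study the least extra rate that lets a device recover after a burst of at most $B$ losses followed by $W+1$ received packets. Fallback updates and random binning pay an extra rate of order $1/W$. We assume lossless, zero-delay reconstruction and a large number of parameters, each an independent copy of a stationary, irreducible, aperiodic finite Markov chain. For every such chain and every $B\ge1$, we prove that the least extra rate is $\lambda^{W+o(W)}$. Here $\lambda<1$ is the best geometric rate at which a causal coupling can make two copies of the chain meet. If $\lambda=0$, the extra rate vanishes at a finite $W$. Otherwise, the previously known upper and lower bounds on the rate-recovery function are both exponentially loose. The code describes each update by a many-to-one map, which merges wrong models with the correct one at no cost in rate.

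## I. Introduction

In federated learning (FL) [1], a server sends a new global model to its devices in each iteration. Successive models are close, so it is cheaper to send only the change [2]. This saving comes with error propagation: a device that loses one change cannot interpret those that follow.

Hu, Chen and Larsson [3] limit the damage with mixed-timescale differential coding (MTDC). Their scheme inserts fallback packets, which refer to an older model or carry the whole model. They leave the best frequency of these packets open. Periodic anchors [4] and rateless codes [5] have also been proposed for the FL downlink. Behind these designs lies a basic question: among all codes, how much extra rate does recovery require?

Etezadi, Khisti and Trott [6], [7] formalized this question for streaming sources through the *rate-recovery function* $R(B,W)$. Each coordinate of the source follows a Markov chain $(X_t)$. After at most $B$ consecutive losses, the receiver may fail for $W$ further iterations. Without losses, the rate $H=H(X_1|X_0)$ suffices. For the redundancy $\delta(B,W)=R(B,W)-H$, they proved

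$$
\frac{I(X_B;X_{B+W+1}|X_0)}{W+1}\;\le\;\delta(B,W)\;\le\;\frac{I(X_B;X_{B+1}|X_0)}{W+1}. \tag{1}
$$

The bounds agree for $W=0$. The lower bound is attained for a class of semi-deterministic sources. The upper bound comes from random binning and is optimal for symmetric sources when the encoder is memoryless [7]. Lossy coding of Gauss–Markov sources is treated in [6], [8].

For a general ergodic chain, the left side of (1) decays exponentially in $W$, while the right side decays as $1/W$. To our knowledge, the true order has remained unknown even for the binary symmetric chain.

### A. Contributions

We determine the exponential order of $\delta(B,W)$ for every irreducible, aperiodic finite chain and every $B\ge1$. As in (1), the coordinates are independent and their number tends to infinity. The answer is the optimal causal coupling rate $\lambda$ of the chain, and it does not depend on $B$.

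- We construct *coalescent differential coding* (CDC). It has redundancy $\lambda^{W+o(W)}$, and any $W+1$ consecutive packets determine the current model with high probability. It sends neither full models nor fallback updates.
- We prove that every code has redundancy at least a constant times $\lambda^W$, even if packet sizes vary over time.
- For a class of monotone chains, the two bounds agree up to a constant factor.
- We show that a variable-length version of CDC recovers on arbitrary trajectories over a finite alphabet, with a possibly weaker exponent.

Several ingredients are classical. Coalescing random maps underlie coupling from the past [9]. Sending the index of an accepted sample is a standard method of channel simulation [10], [11]. Causal couplings and their transport formulation are studied in [12]–[14], and our converse uses information to control transport cost in the spirit of Marton [15]. The new points are that a coupling can be broadcast at the rate of ordinary differential coding, and that every nearly rate-optimal code must contain an approximate causal coupling.

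## II. System Model

Logarithms are natural, and rates are in nats per parameter unless stated otherwise. We write $M=W+1$.

### A. Model Broadcast with Burst Losses

The server holds a quantized model $\boldsymbol\theta(t)\in\mathcal X^d$ at iterations $t=0,\dots,T$, where $\mathcal X=\{1,\dots,q\}$ and $q\ge2$. All devices know $\boldsymbol\theta(0)$.

**Assumption 1.** The $d$ coordinates of $\boldsymbol\theta(t)$ are independent copies of a stationary Markov chain $(X_t)$. Its transition matrix $P$ is irreducible and aperiodic, with stationary law $\pi$.

At iteration $t\ge1$, the server broadcasts a packet $m(t)$. It is a function of $\boldsymbol\theta(0),\dots,\boldsymbol\theta(t)$ and takes at most $e^{dR}$ values. There is no feedback.

A device that loses no packets must output $\boldsymbol\theta(t)$ at every iteration $t$. A device that loses exactly the packets $b+1,\dots,b+B'$, with $1\le B'\le B$, must do so for every $t\notin\{b+1,\dots,b+B'+W\}$.

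A rate $R$ is *achievable* if, for every horizon $T$, there are codes whose error probabilities for all these requirements tend to zero as $d\to\infty$. The infimum of the achievable rates is $R(B,W)$. We allow $B=\infty$, meaning bursts of any length. The redundancy $\delta(B,W)$ is nondecreasing in $B$.

There are finitely many loss patterns for each $T$. Hence the number of devices is immaterial, and any shared randomness can be fixed to a good realization.

### B. Differential Coding and Fallback Updates

Ordinary differential coding describes $\boldsymbol\theta(t)$ given $\boldsymbol\theta(t-1)$ at rate $H$. A lossless fallback update uses a reference that is at least two iterations old, so it costs at least $H(X_2|X_0)$. A scheme that resynchronizes only through such updates needs one in every $M$ consecutive packets. Its long-run redundancy is therefore at least $(H(X_2|X_0)-H)/M$, however many timescales it uses.

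### C. The Causal Coupling Rate

Let $c:\mathcal X^2\to[0,\infty)$ vanish on the diagonal. Define

$$
(\mathcal Tc)(x,x')=\min \mathbb E\,c(Y,Y'),
$$

where the minimum is over all joint laws with $Y\sim P(x,\cdot)$ and $Y'\sim P(x',\cdot)$.

Put $c_0(x,x')=\mathbf 1\{x\ne x'\}$ and $\gamma_n=\max_{x,x'}(\mathcal T^nc_0)(x,x')$. By dynamic programming, $\gamma_n$ is the least probability that two copies, coupled one step at a time from the worst starting pair, differ after $n$ steps.

The operator $\mathcal T$ is monotone and positively homogeneous, so $\gamma_{n+k}\le\gamma_n\gamma_k$. The *causal coupling rate*

$$
\lambda=\lim_{n\to\infty}\gamma_n^{1/n}
$$

therefore exists. The same two properties give, for $a\ge0$,

$$
\begin{aligned}
\mathcal Tc\ge ac,\ \ c\not\equiv0\quad&\Longrightarrow\quad\lambda\ge a,\\
\mathcal Tc\le ac,\ \ c>0\text{ off the diagonal}\quad&\Longrightarrow\quad\lambda\le a.
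\end{aligned} \tag{2}
$$

**Lemma 1.** Under Assumption 1, $\lambda<1$ and the following hold.

(a) There is a pseudometric $\rho$ on $\mathcal X$ with $\max\rho=1$ and $\mathcal T\rho=\lambda\rho$.

(b) One can fix a one-step coupling for each ordered pair of distinct states so that the resulting transition matrix $Q$, restricted to such pairs, has spectral radius $\lambda$.

(c) For any $\rho$ as in (a), let
$$
\Delta_B=\sum_{z,x,x'}\pi(z)P^B(z,x)P^B(z,x')\rho(x,x').
$$
Then $\Delta_1>0$.

The proof is in Appendix F.

## III. Model Broadcast with Coalescent Differential Coding

Consider a bit that flips with probability $\epsilon<1/2$. An ordinary differential update says "keep" or "flip". Both instructions are bijections, so a wrong bit stays wrong.

CDC instead uses "keep", "set to 0" and "set to 1", with probabilities $1-2\epsilon$, $\epsilon$ and $\epsilon$. The last two instructions repair a wrong bit. An unchanged bit now has two valid descriptions, and this freedom exactly pays for the larger instruction set.

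In general, we divide time into periods of $n$ iterations. A *generator of period $n$* is a sequence of random maps $f_t:\mathcal X\to\mathcal X$, independent and identically distributed (i.i.d.) from period to period, such that

$$
\Pr\big(f_t(x)=y\mid\text{earlier maps of the period}\big)=P(x,y)\quad\text{for all }x,y. \tag{3}
$$

### A. Server-Side Operations

For each $t$, the server and the devices share an infinite list of codewords. Each codeword consists of $d$ independent uniform seeds. Its $i$th seed produces a map from the generator's conditional law, given the maps already selected for coordinate $i$ in the current period.

They also share a uniformly random hash function $h_t:\mathcal X^d\to\{1,\dots,\lceil e^{dr}\rceil\}$. All lists and hash functions are independent.

The server finds the first codeword whose maps $(f_{t,1},\dots,f_{t,d})$ satisfy

$$
f_{t,i}(\theta_i(t-1))=\theta_i(t),\qquad i=1,\dots,d. \tag{4}
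$$

It broadcasts the index $N_t$ of this codeword and the hash $h_t(\boldsymbol\theta(t))$.

### B. Device-Side Operations

A device can read the maps whenever it has received every packet since the start of the period. If it also knows $\boldsymbol\theta(t-1)$, it obtains $\boldsymbol\theta(t)$ from (4).

A device that holds only the packets $t-W,\dots,t$ proceeds as follows. Let $s$ be the first iteration in this window at which a period begins, and fix a design parameter $u\in\{s,\dots,t\}$.

1. Compute the sets $A_i=f_{u,i}\circ\cdots\circ f_{s,i}(\mathcal X)$. Their product is a list of candidates for $\boldsymbol\theta(u)$.
2. Propagate each candidate to iteration $t$ using the received maps.
3. Discard candidates that disagree with any hash at iterations $u,\dots,t$, and output the endpoint of a surviving candidate.

### C. Discussion on Overhead

Appendix A shows that the index costs $H+o(1)$ per parameter for every generator. The redundancy is therefore the hash rate $r$, which only has to resolve the coordinates that have not coalesced. The price is computation: as with other random codes, the searches take time exponential in $d$.

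## IV. Rate Analysis

Our main result identifies the recovery exponent.

**Theorem 1.** Let Assumption 1 hold.

(a) If $\lambda>0$, there are constants $C_0,C_1>0$, depending only on $P$, such that for all $1\le B\le\infty$ and $W\ge2$,
$$
C_0\,\lambda^W\;\le\;\delta(B,W)\;\le\;\lambda^W e^{C_1\sqrt{W\ln W}}.
$$

(b) If $\lambda=0$, then $\delta(B,W)=0$ for all $B$ and all $W\ge2q^3$.

In both cases, $\lim_{W\to\infty}\delta(B,W)^{1/W}=\lambda$.

The proof, in Appendix C, combines the next two bounds.

**Theorem 2 (Achievability).** Let Assumption 1 hold.

(a) For a generator of period one,
$$
\delta(\infty,W)\le\min_{1\le j\le M}\frac{\mathbb E\ln|f_j\circ\cdots\circ f_1(\mathcal X)|}{M-j+1}. \tag{5}
$$

(b) For a generator of period $n\le M/2$, let $\beta$ be the probability that the composition of the maps of one period is not constant. Then
$$
\delta(\infty,W)\le\beta^{\lfloor M/n\rfloor-1}\ln q. \tag{6}
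$$

CDC achieves both bounds with packets of constant size. For $t\ge M$, it recovers $\boldsymbol\theta(t)$ from packets $t-W,\dots,t$ alone.

The converse needs one more constant. By Kantorovich–Rubinstein duality [16], each pair $(x,x')$ has a function $\phi_{xx'}:\mathcal X\to\mathbb R$ with

$$
|\phi_{xx'}(y)-\phi_{xx'}(y')|\le\rho(y,y'),\qquad P\phi_{xx'}(x)-P\phi_{xx'}(x')=\lambda\rho(x,x'). \tag{7}
$$

We take $\phi_{x'x}=-\phi_{xx'}$, and $\phi_{xx'}=0$ when $\rho(x,x')=0$. Let $\sigma^2>0$ be any number such that, for all $x,x'$,

$$
\operatorname{Var}_{Y\sim P(x,\cdot)}\phi_{xx'}(Y)\le\sigma^2\rho(x,x'). \tag{8}
$$

**Theorem 3 (Converse).** Let Assumption 1 hold and $\lambda>0$. For all finite $B\ge1$ and all $W\ge0$,

$$
\delta(B,W)\ge\frac{(1-\lambda)^2\,\Delta_B}{86\sigma^2+8(1-\lambda)}\,\lambda^{M+1}. \tag{9}
$$

The bound remains valid if packet $t$ has its own prescribed rate $R_t$ and only the time average of these rates is limited to $R$.

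Theorems 2 and 3 are proved in Appendices A and B.

**Remark 1.** Both sides of (1) are exponentially loose whenever $\lambda>0$. This is immediate for the right side.

For the left side, let $\lambda_2$ be the largest modulus of an eigenvalue of $P$ other than $1$, and let $\phi$ be a corresponding eigenfunction. Applying (2) to $c(x,x')=|\phi(x)-\phi(x')|$ gives $\lambda\ge\lambda_2$. The left side of (1) is at most $I(X_0;X_M)$. Bounding this by the $\chi^2$ divergence shows that its geometric rate is at most $\lambda_2^2$, which is less than $\lambda$.

**Remark 2.** For $\lambda>0$, a small redundancy $\delta$ buys a recovery window of $(1+o(1))\ln(1/\delta)/\ln(1/\lambda)$ iterations, and no shorter one. Fallback updates need a window of order $1/\delta$. To first order, a device that missed one packet needs as long as a device with no model at all.

For monotone chains, the subexponential factor disappears. Define

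$$
G(x,y)=\sum_{z>y}\big[P(x+1,z)-P(x,z)\big],\qquad 1\le x,y\le q-1.
$$

**Corollary 1.** Let Assumption 1 hold, and let $G$ be nonnegative, nonzero and irreducible. Then $\lambda=\lambda_2$, and $\delta(B,W)=\Theta(\lambda_2^W)$ for all $1\le B\le\infty$, with constants depending only on $P$.

The proof is in Appendix D. The corollary covers, for example, the chain obtained by rounding $aX_t+b+\xi_t$ to the nearest element of $\mathcal X$, where $a>0$ and the $\xi_t$ are i.i.d. nondegenerate Gaussian. Noisy gradient descent on a scalar quadratic, with a small step size and fixed-point arithmetic, has this form.

Actual FL trajectories need not satisfy Assumption 1. In the next result, $P$ is only the probability model used by the coder.

**Proposition 1.** Let $P$ have positive entries. For a generator of period one, put

$$
\alpha=\min_{x,x',y}\Pr\big(f(x')=y\mid f(x)=y\big).
$$

Let $\boldsymbol\theta(t)\in\mathcal X^d$ be any process, possibly depending on earlier packets and losses. Suppose that the codeword list and hash of each iteration $t$ are independent of the pair formed by $\boldsymbol\theta(t)$ and the past. Then:

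(a) Given this pair, $N_t$ can be sent with expected length $\ell_t+O(\ln(2+\ell_t))$. Here $\ell_t=-\sum_i\ln P(\theta_i(t-1),\theta_i(t))$ is the ideal length of the ordinary differential update.

(b) For every $t\ge M$, a device recovers $\boldsymbol\theta(t)$ from packets $t-W,\dots,t$ with error probability at most
$$
\exp\!\big(-d\,[\,r-(q-1)(1-\alpha)^M\,]\big).
$$

Drawing the images $f(x)$ independently gives $\alpha=\min_{x,y}P(x,y)>0$. The proof is in Appendix E.

## V. Examples

### A. The Binary Symmetric Chain

Let the flip probability be $0<\epsilon\le1/4$. Then $\rho=c_0$, $\lambda=1-2\epsilon$ and $\Delta_B=(1-\lambda^{2B})/2$. We may take $\sigma^2=\epsilon(1-\epsilon)$.

For the three instructions of Section III, the numerator in (5) is $\lambda^j\ln2$. Suppose $M\ge1/(2\epsilon)$ and choose $M-j+1=\lceil1/(2\epsilon)\rceil$. Since $\lambda\ge1/2$ and $\lambda^{-1/(2\epsilon)}\le4$, bounds (5) and (9) give

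$$
\frac{1-\lambda^{2B}}{102}\,\epsilon\lambda^M\;\le\;\delta(B,W)\;\le\;6\,\epsilon\lambda^M.
$$

When $B$ and $M$ are both at least $1/(2\epsilon)$, the redundancy is thus determined up to an absolute constant, however strong the temporal correlation.

Table I evaluates the bounds. The improvements appear once the window is a few times longer than $1/(1-\lambda)$.

*Table I. Bounds on the redundancy in bits per parameter, for $\epsilon=0.1$ and $B\to\infty$.*

| $M$ | Lower bound in (1) | Converse (9) | CDC (5) | Upper bound in (1) |
|---|---|---|---|---|
| 10 | $8.3\times10^{-4}$ | $2.7\times10^{-4}$ | $5.2\times10^{-2}$ | $5.3\times10^{-2}$ |
| 30 | $3.7\times10^{-8}$ | $3.1\times10^{-6}$ | $6.0\times10^{-4}$ | $1.8\times10^{-2}$ |
| 60 | $2.8\times10^{-14}$ | $3.8\times10^{-9}$ | $7.5\times10^{-7}$ | $8.9\times10^{-3}$ |

### B. A Source That Forgets Its State in Two Steps

Let

$$
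P=\begin{pmatrix}1/2&1/2&0\\1/6&1/6&2/3\\1/3&1/3&1/3\end{pmatrix}.
$$

Every entry of $P^2$ is $1/3$. Hence $X_{t+2}$ is independent of $X_0,\dots,X_t$, and the lower bound in (1) is zero for all $W\ge1$.

Now take the metric $\rho(1,3)=\rho(2,3)=1/2$, $\rho(1,2)=1$. Rows 1 and 2 differ from row 3 by $\pm(1,1,-2)/6$, so $\mathcal T\rho=\rho/3$. By (2), $\lambda=1/3$. Therefore $\delta(B,W)=3^{-W+o(W)}$, and (9) shows that it is positive for every $W$.

The model to be recovered is independent of every model that the device missed, yet recovery has a cost. The recovery exponent is therefore not determined by the spectrum of the source.

## VI. Conclusions and Future Work

For lossless, zero-delay broadcast of many independent finite ergodic Markov parameters, the redundancy needed to stop error propagation decays exponentially in the recovery window. Its geometric rate is the causal coupling rate of the source. Fallback updates cannot reach this order, whereas updates that merge wrong models with the correct one do.

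We have not determined $R(B,W)$ exactly at a general fixed $W$, and a subexponential gap remains for general chains. Other open problems are efficient encoding, dependent coordinates, and the effect of self-healing updates on the convergence of FL.

## Appendix

We write $\boldsymbol\theta_{<t}$ for all models before iteration $t$, and $m_{u:t}$ for $(m(u),\dots,m(t))$. The notation $\boldsymbol\theta_{u:t}$ is analogous. Appendix F contains the supporting lemmas.

### A. Proof of Theorem 2

*1) Law of the selected maps.* Condition on the models and codeword lists before iteration $t$. Let $\nu$ be the resulting product law of the map vector of one codeword. By (3), a codeword satisfies (4) with probability

$$
p_t=\prod_iP(\theta_i(t-1),\theta_i(t)).
$$

Given also $\boldsymbol\theta(t)$, the index $N_t$ is geometric with mean $1/p_t$. The selected vector $\boldsymbol f$ has law

$$
\nu(\boldsymbol f)\,\mathbf 1\{\boldsymbol f(\boldsymbol\theta(t-1))=\boldsymbol\theta(t)\}/p_t. \tag{10}
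$$

The conditional probability of $\boldsymbol\theta(t)$ is itself $p_t$. Averaging (10) over $\boldsymbol\theta(t)$ therefore gives $\nu$. By induction on $t$, the selected maps form $d$ independent copies of the generator.

*2) Rate of the index.* By the law of large numbers, $-d^{-1}\ln p_t\to H$ in probability. Markov's inequality then gives $\Pr(N_t>e^{d(H+\eta)})\to0$ for every $\eta>0$.

We allot rate $H+\eta$ to the index and count an overflow as an error. The horizon is fixed, so the probability of any overflow tends to zero. It suffices to analyze decoding with unrestricted indices.

*3) Recovery.* The true $\boldsymbol\theta(u)$ is on the list of Section III-B and passes every hash test.

A candidate that meets the true trajectory follows it afterwards. A candidate with a wrong endpoint thus differs from the true model at each of the iterations $u,\dots,t$. The hashes are independent of each other, of the models and of the selected maps. Such a candidate survives with probability at most $e^{-dr(t-u+1)}$.

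By step 1, $d^{-1}\sum_i\ln|A_i|\to\mathbb E\ln|A_1|$ in probability. A union bound shows that the error probability tends to zero whenever

$$
r\,(t-u+1)>\mathbb E\ln|A_1|.
$$

For part (a), we have $s=t-W$. Taking $u=s+j-1$ gives (5).

For part (b), take $u=t$. The window contains at least $\lfloor M/n\rfloor-1$ complete periods. If one of them has a constant composition, then $|A_1|=1$. The periods are independent, which gives (6).

Before its first loss, a device follows (4) from $\boldsymbol\theta(0)$. At every required iteration after the burst, it holds the last $M$ packets. All requirements are therefore met. Finally, fix a good realization of the shared randomness and let $\eta\downarrow0$. ∎

### B. Proof of Theorem 3

The idea is to draw two trajectories that produce the same packets after the burst. They must end at the same model. If the redundancy is small, they are almost causally coupled, and so cannot meet quickly.

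Fix a horizon $T\ge B+M$ and a sequence of codes with rates $R_t$ and vanishing error probability. Put $\delta_t=R_t-H$. All $o(\cdot)$ terms refer to $d\to\infty$.

A device without losses decodes with zero delay, and $\boldsymbol\theta_{<u}$ determines all packets before $u$. Fano's inequality gives, for $u\le t$,

$$
H(\boldsymbol\theta_{u:t}\mid\boldsymbol\theta_{<u},m_{u:t})=o(d). \tag{11}
$$

Consequently,

$$
H(m_{u:t}\mid\boldsymbol\theta_{<u})\ge(t-u+1)\,dH-o(d). \tag{12}
$$

Taking $u=t$ shows that $\delta_t\ge0$ for every $t$.

*1) A second trajectory.* Consider a burst of length $B$ followed by $M$ received packets. Relabel time so that the burst is $-B+1,\dots,0$ and the window is $1,\dots,M$. Let $\boldsymbol\theta$ denote the trajectory up to iteration $M$, and let $Z$ be its part up to iteration $-B$.

Given $(Z,m_{1:M})$, draw $\boldsymbol\theta'$ from the conditional law of $\boldsymbol\theta$, independently of $\boldsymbol\theta$. The pair $(\boldsymbol\theta,\boldsymbol\theta')$ is exchangeable. Both trajectories have the law of the source, begin with $Z$, and produce the packets $m_{1:M}$. Define

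$$
D_t=\frac1d\sum_i\mathbb E\,\rho(\theta_i(t),\theta_i'(t)),\qquad
\kappa_t=\frac1d\,I(\boldsymbol\theta(t);\boldsymbol\theta'_{<t}\mid\boldsymbol\theta_{<t}).
$$

The output of the recovering device at iteration $M$ is a function of $(Z,m_{1:M})$. With probability tending to one, it equals both $\boldsymbol\theta(M)$ and $\boldsymbol\theta'(M)$. Hence

$$
D_M=o(1). \tag{13}
$$

*2) Redundancy limits anticipation.* Fix $1\le u\le M$ and put $V_u=(Z,m_{1:u-1})$. This is a function of $\boldsymbol\theta_{<u}$. Conditional independence, exchangeability and (12), in that order, give

$$
\begin{aligned}
I(\boldsymbol\theta;\boldsymbol\theta'_{<u}\mid V_u)
&\le I(m_{u:M};\boldsymbol\theta'_{<u}\mid V_u)\\
&=H(m_{u:M}\mid V_u)-H(m_{u:M}\mid\boldsymbol\theta_{<u})\\
&\le d\sum_{t=u}^M\delta_t+o(d).
\end{aligned} \tag{14}
$$

For $u\le t\le M$, the chain rule gives

$$
d\kappa_t\le I(\boldsymbol\theta(t);\boldsymbol\theta'_{<u}\mid\boldsymbol\theta_{<t})+H(\boldsymbol\theta'_{u:t-1}\mid\boldsymbol\theta'_{<u},\boldsymbol\theta_{<t}).
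$$

Now $\boldsymbol\theta_{<t}$ determines $m_{u:t-1}$, which are also the packets of $\boldsymbol\theta'$. By (11) applied to $\boldsymbol\theta'$, the entropy term is $o(d)$.

The mutual information terms sum over $t$ to $I(\boldsymbol\theta_{u:M};\boldsymbol\theta'_{<u}\mid\boldsymbol\theta_{<u})$. This is at most the left side of (14). Thus

$$
\sum_{t=u}^M\kappa_t\le\sum_{t=u}^M\delta_t+o(1),\qquad 1\le u\le M. \tag{15}
$$

*3) The trajectories start apart.* Given $Z$, the coordinates of $\boldsymbol\theta(0)$ are independent, with laws $P^B(\theta_i(-B),\cdot)$. Subadditivity of entropy and (14) with $u=1$ yield

$$
\sum_iI\big(\theta_i(0);\theta_i'(0)\mid\theta_i(-B)\big)\le I(\boldsymbol\theta(0);\boldsymbol\theta'(0)\mid Z)\le d\sum_{t=1}^M\delta_t+o(d).
$$

The $i$th summand is the relative entropy of the law of $(\theta_i(-B),\theta_i(0),\theta_i'(0))$ with respect to $\pi(z)P^B(z,x)P^B(z,x')$.

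Under the latter law, $\psi=\Delta_B-\rho(x,x')$ has mean zero and second moment at most $\Delta_B$. Also $|\psi|\le1$. Apply Lemma 2 with $a=1/4$ and average over $i$ to obtain

$$
D_0\ge\frac34\Delta_B-5\sum_{t=1}^M\delta_t-o(1). \tag{16}
$$

*4) The trajectories approach slowly.* Define $\psi(x,x',y)=P\phi_{xx'}(x)-\phi_{xx'}(y)$. By (7), $|\psi|\le1$ and

$$
\rho(y,y')\ge\phi_{xx'}(y)-\phi_{xx'}(y')=\lambda\rho(x,x')-\psi(x,x',y)-\psi(x',x,y'). \tag{17}
$$

Substitute $(x,x',y,y')=(\theta_i(t-1),\theta_i'(t-1),\theta_i(t),\theta_i'(t))$. By exchangeability, the two $\psi$ terms have the same expectation.

Compare the actual law of $(x,x',y)$ with the law that keeps $(x,x')$ and draws $y$ from $P(x,\cdot)$. Under the second law, $\psi$ has mean zero. By (8), its second moment is at most $\sigma^2\mathbb E\rho(x,x')$.

The relative entropy of the first law with respect to the second is $H-H(\theta_i(t)\mid\theta_i(t-1),\theta_i'(t-1))$. The sum of these quantities over $i$ is at most

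$$
dH-H(\boldsymbol\theta(t)\mid\boldsymbol\theta_{<t},\boldsymbol\theta'_{<t})=d\kappa_t.
$$

Lemma 2 and (17) therefore give, for every $a>0$,

$$
D_t\ge(\lambda-2a\sigma^2)D_{t-1}-2(1+1/a)\kappa_t.
$$

At iteration $t$, choose $a=\lambda\eta_t/(2\sigma^2)$, where $\eta_t=\frac12(1-\sqrt\lambda)\lambda^{(M-t)/2}$. Since $\sum_t\eta_t\le1/2$, we have $\prod_t(1-\eta_t)\ge1/2$. Iterating the recursion yields

$$
D_M\ge\frac12\lambda^MD_0-\sum_{t=1}^Mw_t\kappa_t,\qquad
w_t=2\lambda^{M-t}+\frac{8\sigma^2\lambda^{(M-t)/2}}{\lambda(1-\sqrt\lambda)}. \tag{18}
$$

*5) Combining the bounds.* The weights $w_t$ increase with $t$. With $w_0=0$, summation by parts and (15) give

$$
\sum_{t=1}^Mw_t\kappa_t=\sum_{u=1}^M(w_u-w_{u-1})\sum_{t=u}^M\kappa_t\le\sum_{t=1}^Mw_t\delta_t+o(1).
$$

Insert this, (13) and (16) into (18), and let $d\to\infty$:

$$
\frac38\Delta_B\lambda^M\le\sum_{t=1}^M\Big(w_t+\frac52\lambda^M\Big)\delta_t. \tag{19}
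$$

We have $1-\sqrt\lambda\ge(1-\lambda)/2$ and $M\lambda^M\le1/(e(1-\lambda))$. The coefficients in (19) therefore sum to at most

$$
S=\frac{32\sigma^2}{\lambda(1-\lambda)^2}+\frac3{1-\lambda}.
$$

Return to the original time labels and sum (19) over the $T-B-M+1$ positions of the burst. Since every $\delta_t$ is nonnegative,

$$
(T-B-M+1)\,\frac38\Delta_B\lambda^M\le S\sum_{t=1}^T\delta_t\le S\,T\,(R-H).
$$

Letting $T\to\infty$ gives $R-H\ge3\Delta_B\lambda^M/(8S)$, which implies (9). ∎

### C. Proof of Theorem 1

For $\lambda>0$, the lower bound follows from $\delta(B,W)\ge\delta(1,W)$, Theorem 3 and Lemma 1(c). For any $\lambda$, (12) gives $\delta(B,W)\ge0$.

For the upper bound, we need a map on all of $\mathcal X$. The optimal couplings of different pairs may be incompatible, so we merge one pair at a time.

At the start of a period, the current image is $\mathcal X$. Whenever the image has at least two elements and no pair is marked, mark two of them by a fixed rule. Draw the next map by applying the coupling of Lemma 1(b) to the marked pair, and by moving every other state independently according to $P$. The marks follow the pair until it meets. This rule satisfies (3).

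Each meeting shrinks the image, so at most $q-1$ stages are needed. Let $\tau_1,\dots,\tau_{q-1}$ be their lengths when the procedure runs without interruption, with unused stages given length zero. Conditional on the history at the start of stage $l$,

$$
\Pr(\tau_l>k)\le\|Q^k\|_\infty.
$$

If $\lambda=0$, then $Q$ is nilpotent and each stage takes at most $q^2$ steps. A period $n=q^3$ has $\beta=0$, and (6) proves part (b).

Let $\lambda>0$. The Jordan form of $Q$ bounds the conditional probability of $\tau_l\ge k$ by $C(k+1)^{q^2}\lambda^k$ for all $k\ge0$.

If the composition of a period is not constant, then $\sum_l\tau_l>n$. There are then integers $k_l\ge0$ with $\sum_lk_l=n+1$ and $\tau_l\ge k_l$ for every $l$. There are at most $(n+2)^q$ such tuples. Conditioning stage by stage and taking a union bound gives

$$
\beta\le(n+2)^{C'}\lambda^n,
$$

where $C$ and $C'$ depend only on $P$. By (6),

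$$
\delta(\infty,W)\le(\ln q)\,(n+2)^{C'M/n}\,\lambda^{M-2n}.
$$

For large $M$, choose $n=\lceil\sqrt{M\ln M}\rceil$. The finitely many remaining values of $W$ are covered by $\delta\le\ln q$, after enlarging $C_1$. ∎

### D. Proof of Corollary 1

For $\phi(z)=\sum_{y<z}a_y$, we have

$$
P\phi(x+1)-P\phi(x)=\sum_yG(x,y)a_y.
$$

Thus $G$ represents $P$ on functions modulo constants, and its spectral radius is $\lambda_2$. By the Perron–Frobenius theorem, $\lambda_2>0$ and $G$ has a positive eigenvector $(a_y)$ for this eigenvalue. Normalize it by $\sum_ya_y=1$.

The corresponding $\phi$ is strictly increasing, and $P\phi-\lambda_2\phi$ is constant. The metric $\rho(x,x')=|\phi(x)-\phi(x')|$ therefore satisfies $\mathcal T\rho\ge\lambda_2\rho$.

Let $f(x)$ be the quantile of $P(x,\cdot)$ at a single uniform random level. Since $G\ge0$, the map $f$ is nondecreasing. Hence $\mathbb E\rho(f(x),f(x'))=\lambda_2\rho(x,x')$, and (2) gives $\lambda=\lambda_2$.

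A composition of $M$ independent such maps is constant unless the images of $1$ and $q$ differ. By Markov's inequality, they differ with probability at most $\lambda^M/\min_ya_y$. Bound (5) with $j=M$ gives the upper bound. Theorem 3 with $B=1$ gives the lower bound. ∎

### E. Proof of Proposition 1

Given the past and $\boldsymbol\theta(t)$, the index $N_t$ is geometric with mean $e^{\ell_t}$. The Elias prefix code represents an integer $N$ with $\ln N+2\ln(1+\ln N)+O(1)$ nats. Part (a) follows from Jensen's inequality.

For part (b), let $K_i(j)$ be the number of wrong states in the image of $\mathcal X$ under the first $j$ maps of coordinate $i$ in the window. Then $K_i(0)=q-1$.

Formula (10) does not use Assumption 1. It shows that, given the past and the new model, the selected maps are independent across coordinates. Each wrong state is sent to the correct one with probability at least $\alpha$. The conditional mean of $K_i(j)$ is thus at most $(1-\alpha)K_i(j-1)$, and

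$$
\prod_{i=1}^d\big(1+(1-\alpha)^{M-j}K_i(j)\big),\qquad j=0,\dots,M,
$$

is a supermartingale.

Its final value is the size of the candidate list for $u=t$. The expected size is therefore at most $\exp(d(q-1)(1-\alpha)^M)$. The last hash is independent of this list and of $\boldsymbol\theta(t)$, so each wrong candidate passes with probability at most $e^{-dr}$. A union bound completes the proof. ∎

### F. Supporting Lemmas

*Proof of Lemma 1.* Some power $P^n$ has positive entries. Two independent copies then agree after $n$ steps with positive probability. Hence $\gamma_n<1$ and $\lambda<1$.

(a) We use the usual fixed-point proof of the Perron–Frobenius theorem. The operator $\mathcal T$ is continuous. By Kantorovich–Rubinstein duality, it maps pseudometrics to pseudometrics.

The pseudometrics whose entries sum to one form a compact convex set. For $0<\eta\le1$, apply Brouwer's theorem to the normalized map $c\mapsto\mathcal Tc+\eta c_0$ on this set. It gives

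$$
\mathcal Tc_\eta+\eta c_0=a_\eta c_\eta,
$$

where the numbers $a_\eta>0$ are bounded. The function $c_\eta$ is positive off the diagonal, so (2) gives $a_\eta\ge\lambda$.

Along a sequence $\eta\downarrow0$, the pair $(c_\eta,a_\eta)$ converges to some $(c,a)$. The limit satisfies $c\not\equiv0$, $\mathcal Tc=ac$ and $a\ge\lambda$. By (2), $a\le\lambda$. Rescaling $c$ gives $\rho$.

(b) For each pair, choose a coupling that attains $\mathcal Tc_\eta$ and is a vertex of the polytope of couplings. The resulting matrix satisfies $Q_\eta c_\eta\le a_\eta c_\eta$, so its spectral radius is at most $a_\eta$.

Only finitely many such matrices exist. One of them, $Q$, occurs infinitely often along the sequence in (a), and so has spectral radius at most $\lambda$. The reverse inequality follows from $\mathcal T^nc_0\le Q^nc_0$.

(c) Suppose $\Delta_1=0$. Then the support of every row of $P$ has $\rho$-diameter zero.

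If $\rho(x,x')=0$, then $\mathcal T\rho(x,x')=0$. Some successor of $x$ is therefore at distance zero from some successor of $x'$. By the triangle inequality, all successors of $x$ and $x'$ are at distance zero from one another.

By induction, the support of $P^n(z,\cdot)$ has diameter zero for all $n$ and $z$. For large $n$ this support is $\mathcal X$, which contradicts $\max\rho=1$. ∎

The last lemma is a standard change-of-measure inequality.

**Lemma 2.** Let $\mu,\nu$ be laws on a finite set. Suppose $|\psi|\le1$, $\mathbb E_\mu\psi=0$ and $\mathbb E_\mu\psi^2\le v$. Then, for every $a>0$,

$$
\mathbb E_\nu\psi\le av+(1+1/a)\,\mathrm{KL}(\nu\|\mu).
$$

*Proof.* Put $s=a/(1+a)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\ln\mathbb E_\mu e^{s\psi}\le s^2v$. The variational formula for relative entropy gives $s\,\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\mu)+s^2v$. Divide by $s$ and use $s\le a$. ∎
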